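\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\DIS}{DIS}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{On Characterizing Learnability between\\ Average- and Worst-case Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

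\begin{document}
\maketitle

\begin{abstract}
\citet{raman2022} constructed a class of VC dimension one that no proper rule learns under the $\rho$-probabilistically robust loss. We determine all classes for which such a failure can occur. For every $\rho\in(0,1)$, a class is learnable against every adversary, properly or improperly, if and only if its \emph{anchored width} $w$ is finite. This is the largest number of hypotheses that are pairwise incomparable under inclusion and share a positive and a negative point. A single adversary defeats all classes of infinite width at all these levels, including intervals on the line and halfspaces in the plane. For each class with $2\le w<\infty$ and fixed $\rho$, we also determine the sample complexity against the hardest adversary up to constant factors. When the VC dimension is bounded, it is $\Theta((\log w+\log(1/\delta))/\epsilon^2)$. The proof rests on a polynomial Ramsey theorem for antichains of bounded VC dimension.
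\end{abstract}

\section{Introduction}

A classifier is adversarially robust at an example if it labels every allowed perturbation of that example correctly. The statistical price of this requirement is now well understood. \citet{montasser2019} showed that proper learning can fail in VC dimension one, and that improper rules nevertheless learn every VC class against every adversary. \citet{montasser2026} and \citet{hanneke2026} recently reduced the sample complexity to linear in the VC dimension. The classes that can be learned against all worst-case adversaries are therefore exactly the VC classes.

\citet{robey2022} proposed a milder requirement. The perturbation $g$ is drawn from a measure $\mu$, and the classifier may err on a $\rho$ fraction of the perturbations of each example. This gives the \emph{$\rho$-probabilistically robust risk}
$$R^{\rho}_{\G,\mu}(h;\D):=\mathbb{P}_{(x,y)\sim\D}\Big[\,\mathbb{P}_{g\sim\mu}\big(h(g(x))\neq y\big)>\rho\,\Big].$$
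\citet{raman2022} asked which classes are learnable under this risk, and which are learnable properly. Their main theorem gives, for each $\rho\in[0,1)$, a specially built class of VC dimension at most one and an adversary against which proper learning fails. They also showed that empirical risk minimization (ERM) learns every VC class if the threshold at $\rho$ is replaced by a Lipschitz function. Related results show that averaging preserves finite fat-shattering dimension \citep{benyaacov2009,anderson2025}, and that aggregating predictions over $r$ points multiplies the VC dimension by at most $O(\log r)$ \citep{sabato2012}. None of these results says whether the failure is confined to artificial classes, or which condition should replace finite VC dimension.

In this paper we answer the question: \emph{which classes are probabilistically robustly learnable against every adversary?} Our contributions are as follows.
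\begin{itemize}
\itemsep0em
\item For every $\rho\in(0,1)$, these are exactly the classes of finite anchored width (Theorem~\ref{thm:main}). ERM learns all of them. Every other class is unlearnable, even improperly, against one fixed adversary that depends on neither the class nor $\rho$. Intervals, boxes, balls and halfspaces all fail, even when the perturbations are arbitrarily short (Corollary~\ref{cor:natural}).
\item We prove that every antichain of $N$ sets of VC dimension $d$ has $\Omega(N^{c/d})$ members whose masses can be prescribed freely, up to a common shift, by a nonnegative measure (Theorem~\ref{thm:free}). The exponent is optimal up to the absolute constant $c$.
\item We give matching bounds on the sample complexity of each class against its hardest adversary (Theorem~\ref{thm:rate}). For fixed $\rho$, ERM is optimal up to a constant factor.
\item We extend the characterization to all monotone losses that are continuous at the endpoints (Theorem~\ref{thm:monotone}). VC dimension governs the continuous ones, and anchored width governs the rest.
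\end{itemize}

\section{Preliminaries and Notation}

Let $[k]=\{1,\dots,k\}$ and $\Y=\{-1,+1\}$. The instance space $\X$ is any infinite standard Borel space, for example $\mathbb{N}$ or $\R^q$. Classifiers are Borel maps $f:\X\to\Y$. We identify $f$ with the set $f^{-1}(+1)$, so that $\nu(f)$ is the mass of its positive points under a measure $\nu$. Hypothesis classes $\Hc$ are nonempty. For uniform convergence we make the usual assumption that $\Hc=\{h_\theta\}$, where $\theta$ ranges over a standard Borel space and $(\theta,x)\mapsto h_\theta(x)$ is Borel. We write $\log$ for the binary logarithm.

\subsection{Problem Setting}

We use the model of \citet{raman2022}. An \emph{adversary} is a set $\G$ of maps $g:\X\to\X$ with a probability measure $\mu$, such that $(g,x)\mapsto g(x)$ is measurable. It is known to the learner. Let $\mu_x$ be the law of $g(x)$ for $g\sim\mu$. The fraction of perturbations of $(x,y)$ that $f$ misclassifies is
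$$\err(f;x,y):=\begin{cases}\mu_x(f)&\text{if }y=-1,\\ 1-\mu_x(f)&\text{if }y=+1.\end{cases}$$
The $\rho$-probabilistically robust loss is $\one\{\err(f;x,y)>\rho\}$, and its mean under $\D$ is $R^\rho_{\G,\mu}(f;\D)$.

\begin{definition}[Probabilistically Robust Learning]\label{def:learn}
Let $n(\epsilon,\delta,\rho;\Hc,\G,\mu)$ be the least $n$ for which some learning rule $\A$, possibly randomized, satisfies
$$R^\rho_{\G,\mu}(\A(S);\D)\le\inf_{h\in\Hc}R^\rho_{\G,\mu}(h;\D)+\epsilon$$
with probability at least $1-\delta$ when $S\sim\D^n$, for every distribution $\D$ on $\X\times\Y$. The class is \emph{$\rho$-learnable against $(\G,\mu)$} if this number is finite for all $\epsilon,\delta\in(0,1)$. A rule is \emph{proper} if its output always lies in $\Hc$.
\end{definition}

ERM denotes a proper rule that minimizes the average loss on $S$.

\subsection{Complexity Measures}

A family $\F$ of subsets of $\X$ \emph{shatters} a set $P$ if $\{h\cap P:h\in\F\}=2^P$. Its VC dimension $\VC(\F)$ is the supremum of the sizes of finite shattered sets. The family is an \emph{antichain} if no member contains another. A classifier $f$ is \emph{anchored at} $(a,b)\in\X^2$ if $f(a)=+1$ and $f(b)=-1$. A family is \emph{anchored} if all its members are anchored at the same pair.

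\begin{definition}[Anchored Width]
The anchored width $w(\Hc)$ is the supremum of the sizes of finite anchored antichains in $\Hc$. If $\Hc$ contains only constant classifiers, we set $w(\Hc)=1$.
\end{definition}

To state exact rates we use a second quantity. It is the pseudo-dimension of the maps $\nu\mapsto\nu(h)$, maximized over anchored subclasses.

\begin{definition}[Mixture Dimension]\label{def:mix}
The mixture dimension $M(\Hc)$ is the supremum of those $k\ge1$ for which there are probability measures $\nu_1,\dots,\nu_k$ on $\X$, reals $t_1,\dots,t_k$, and an anchored family $\{h_\sigma:\sigma\in\Y^k\}\subseteq\Hc$ with
$$\sigma_i\big(\nu_i(h_\sigma)-t_i\big)>0\qquad\text{for all }\sigma\in\Y^k\text{ and }i\in[k].$$
It is $0$ if there is no such $k$.
\end{definition}

The $\nu_i$ can be taken finitely supported, by moving the mass of each cell of the Venn diagram of the $h_\sigma$ to one point of that cell. We will use the following classical bounds \citep[Chapters 4 and 5]{anthony1999}.

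\begin{proposition}[Agnostic PAC Bounds]\label{prop:pac}
There are absolute constants $c,C>0$ such that:
\begin{enumerate}
\itemsep0em
\item[(a)] For a class of $\{0,1\}$-valued functions of VC dimension $D$ and $\epsilon,\delta\in(0,1/2)$, a sample of size at least $C(D+\log(1/\delta))/\epsilon^2$ estimates all means simultaneously to within $\epsilon$, with probability at least $1-\delta$.
\item[(b)] For $k\ge1$ and $\epsilon,\delta\in(0,1/64)$, agnostic $(\epsilon,\delta)$-learning of the class of all maps $[k]\to\Y$ under the $0$-$1$ loss requires at least $c(k+\log(1/\delta))/\epsilon^2$ examples, also for randomized rules.
\end{enumerate}
\end{proposition}

\section{Only Classes of Finite Width Are Learnable Against Every Adversary}\label{sec:main}

All our lower bounds use one adversary. The spaces $\X$ and $\bigsqcup_{m\ge1}\X^m$ are standard Borel and have the same cardinality, so there is a Borel isomorphism $x\mapsto(z_1(x),\dots,z_{m(x)}(x))$ between them. For $u\in(0,1]$ put $g_u(x)=z_{\lceil u\,m(x)\rceil}(x)$. The \emph{list adversary} $(\G^*,\mu^*)$ plays $g_u$ with $u$ uniform. In other words, it reads $x$ as a finite list and returns a random entry. We need only one property of it: every finitely supported probability measure with rational weights equals $\mu^*_x$ for some $x$.

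\begin{theorem}[Characterization of Learnability]\label{thm:main}
For every class $\Hc$ and every $\rho\in(0,1)$, the following are equivalent.
\begin{enumerate}
\itemsep0em
\item[(i)] $w(\Hc)<\infty$.
\item[(ii)] ERM $\rho$-learns $\Hc$ against every adversary.
\item[(iii)] $\Hc$ is properly $\rho$-learnable against every adversary.
\item[(iv)] $\Hc$ is $\rho$-learnable, possibly improperly, against the list adversary.
\end{enumerate}
Moreover, if $w(\Hc)=\infty$, then for every rule $\A$ and every $n$ there is a distribution $\D$ such that some $h\in\Hc$ has $R^\rho_{\G^*,\mu^*}(h;\D)=0$, while $R^\rho_{\G^*,\mu^*}(\A(S);\D)>1/8$ with probability at least $9/10$ when $S\sim\D^n$.
\end{theorem}

For a fixed point $a$, the class $\{\{a,x\}:x\neq a\}$ has VC dimension one and infinite anchored width. So Theorem~\ref{thm:main} contains the theorem of \citet{raman2022} for every $\rho\in(0,1)$. The anchors matter: the class of singletons is an infinite antichain, but it has $w=1$ and is learnable. Thresholds also have $w=1$. Decision stumps in $\R^q$ have $w\le2q$, since they form $2q$ chains.

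Their theorem also covers $\rho=0$, where our equivalence is false. At that level the loss against the list adversary is a worst-case robust loss, so every VC class is improperly learnable \citep{montasser2019}.

We prove Theorem~\ref{thm:main} by showing that the mixture dimension controls learning from both sides, and then comparing it with the width. The first lemma gives the upper bound.

\begin{lemma}\label{lem:upper}
For every adversary and every $\rho\in(0,1)$, the loss class $\{(x,y)\mapsto\one\{\err(h;x,y)>\rho\}:h\in\Hc\}$ has VC dimension at most
$$6M(\Hc)+6\log\frac1{\rho(1-\rho)}+4.$$
The same holds with $\ge\rho$ in place of $>\rho$.
\end{lemma}

\begin{proof}
Assume $M=M(\Hc)<\infty$. Suppose that $k+2$ examples with label $-1$ are shattered, and let $\alpha,\beta,\nu_1,\dots,\nu_k$ be their perturbation laws. For $\sigma\in\Y^k$ choose $h_\sigma\in\Hc$ with loss $1$ on the example of $\alpha$, loss $0$ on that of $\beta$, and loss $1$ on that of $\nu_i$ exactly when $\sigma_i=+1$. Then $\alpha(h_\sigma)\ge\rho$ and $\beta(h_\sigma)\le\rho$.

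Draw $a\sim\alpha$ and $b\sim\beta$ independently. Each $h_\sigma$ is anchored at $(a,b)$ with probability at least $\rho(1-\rho)$. Hence some pair anchors $h_\sigma$ for all $\sigma$ in a set $\Sigma\subseteq\Y^k$ of size at least $\rho(1-\rho)2^k$. For each $i$ there is a number $t_i$ strictly between $\max_{\sigma:\sigma_i=-1}\nu_i(h_\sigma)$ and $\min_{\sigma:\sigma_i=+1}\nu_i(h_\sigma)$. By Definition~\ref{def:mix}, $\Sigma$ therefore shatters at most $M$ coordinates. The Sauer--Shelah lemma gives
$$\rho(1-\rho)2^k\le\sum_{j\le M}\binom kj\le2^M\sum_{j=0}^k\binom kj2^{-j}=2^M(3/2)^k.$$
Since $\log(4/3)>1/3$, we get $k\le3M+3\log\frac1{\rho(1-\rho)}$. Complementing all hypotheses preserves $M$, so the same bound holds for label $+1$. Adding the bounds for the two labels proves the lemma.
\end{proof}

The next lemma embeds ordinary classification on $M(\Hc)$ points into the robust problem.

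\begin{lemma}\label{lem:embed}
Let $1\le k\le M(\Hc)$ be an integer, $\rho\in(0,1)$ and $0<\eta<\min\{\rho,1-\rho\}$. There are points $a,b,x_+,x_-$ and $(x_{i,y})_{i\in[k],y\in\Y}$, and a map $f\mapsto\sigma(f)\in\Y^k$ defined on all classifiers, such that under the list adversary:
\begin{enumerate}
\itemsep0em
\item[(a)] $\mu^*_{x_+}$ and $\mu^*_{x_-}$ are the point masses $\delta_a$ and $\delta_b$.
\item[(b)] If $f$ is anchored at $(a,b)$, then $\err(f;x_{i,y},y)$ lies in $(\rho-\eta,\rho)$ when $\sigma_i(f)=y$, and in $(\rho,\rho+\eta)$ otherwise.
\item[(c)] Every vector in $\Y^k$ equals $\sigma(h)$ for some $h\in\Hc$ anchored at $(a,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take anchors $(a,b)$, finitely supported measures $\nu_i$ and thresholds $t_i$ from Definition~\ref{def:mix}. Necessarily $t_i\in(0,1)$. As $f$ ranges over all classifiers, $\nu_i(f)$ takes finitely many values. Move $t_i$ slightly so that it is none of them, and let $\sigma_i(f)$ be the sign of $\nu_i(f)-t_i$. This gives (c).

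Put $\rho_{-1}=\rho$ and $\rho_{+1}=1-\rho$, and define
$$\lambda_{i,y}=\eta\,\nu_i+(\rho_y-\eta t_i)\,\delta_a+\big(1-\rho_y-\eta(1-t_i)\big)\,\delta_b.$$
The three coefficients are positive and sum to one. If $f$ is anchored at $(a,b)$, then $\lambda_{i,y}(f)=\rho_y+\eta(\nu_i(f)-t_i)$, and so
$$\lambda_{i,y}\{z:f(z)\ne y\}=\rho-y\,\eta\,(\nu_i(f)-t_i).$$
Since $0<|\nu_i(f)-t_i|<1$, this number lies in the open interval required by (b). Only finitely many restrictions of $f$ to the support of $\lambda_{i,y}$ exist. The same conclusions therefore hold for a sufficiently close probability measure with the same support and rational weights. That measure is $\mu^*_x$ for some $x$, which we take as $x_{i,y}$. The points $x_\pm$ in (a) exist for the same reason.
\end{proof}

Part (b) constrains all anchored classifiers, whether or not they belong to $\Hc$. None of them has zero loss on both $(x_{i,+1},+1)$ and $(x_{i,-1},-1)$. The use of conflicting pairs of examples against improper learners goes back to the robust shattering of \citet{montasser2019}, and \citet{raman2022} already used a common error region to spend the budget $\rho$. Their construction, however, designs the hypotheses to fit the perturbations. Here the class is given, and the measures $\nu_i$ must be found from an arbitrary antichain. The following theorem does this.

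Call a finite family $\mathcal{E}$ of sets \emph{free} if for every $\varphi:\mathcal{E}\to\R$ there are a finitely supported nonnegative measure $\nu$ and a real $t$ such that $\nu(h)=t+\varphi(h)$ for all $h\in\mathcal{E}$.

\begin{theorem}[Antichains Contain Large Free Families]\label{thm:free}
Let $d\ge1$. Every antichain of $N$ sets with VC dimension at most $d$ has a free subfamily with at least $\frac12N^{1/(1600d)}$ members.
\end{theorem}

The proof is in Appendix~\ref{app:free}. The exponent is optimal up to the constant. Indeed, the $d$-element subsets of $[m]$ form an antichain of size $\binom md$, and a dimension count shows that a free family on $m$ points has at most $m+1$ members.

The closest earlier results concern unavoidable traces. Every large family has a large trace consisting of singletons, of their complements, or of a chain \citep{balogh2005}. The bound is polynomial when the VC dimension is bounded \citep{hons2025}; see also \citet{stars2026}. These statements do not suffice here, because a chain contains no free pair. An antichain can also avoid large traces of the first two kinds, as the intervals $[i,N+i]$, $i\in[N]$, show.

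\begin{lemma}\label{lem:compare}
Let $d=\VC(\Hc)$, $w=w(\Hc)$ and $M=M(\Hc)$. Then $d-2\le M\le2\log w+1$. If $w\ge2$ and $d<\infty$, then also
$$M\ge\max\Big\{1,\ \frac{\log w}{1600\,d}-2\Big\}.$$
In particular, $M$ is finite if and only if $w$ is finite.
\end{lemma}

\begin{proof}
Given a shattered set, use two of its points as anchors and the point masses at the others as the $\nu_i$, with $t_i=1/2$. This gives $M\ge d-2$.

Next take $h_\sigma$ as in Definition~\ref{def:mix}, and consider the vectors $\sigma$ with exactly $\lfloor k/2\rfloor$ positive entries. For two distinct such vectors $\sigma,\sigma'$, some $i$ has $\sigma_i=+1$ and $\sigma'_i=-1$. Then $\nu_i(h_\sigma)>\nu_i(h_{\sigma'})$, so $h_\sigma\not\subseteq h_{\sigma'}$. Hence $w\ge\binom{k}{\lfloor k/2\rfloor}\ge2^{(k-1)/2}$.

If $w\ge2$, then two hypotheses with common anchors differ at some point, so $M\ge1$ and $d\ge1$. Finally, let $\F\subseteq\Hc$ be an anchored antichain of size $N$. By Theorem~\ref{thm:free}, it has a free subfamily of size $2^k$ for an integer $k\ge\frac{\log N}{1600d}-2$. Index its members as $h_\sigma$, $\sigma\in\Y^k$. For each $i\in[k]$, freeness gives $\nu_i$ and $t_i$ with $\nu_i(h_\sigma)=t_i+\sigma_i$. The measure $\nu_i$ is nonzero, and dividing $\nu_i$ and $t_i$ by its total mass shows that $M\ge k$.
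\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $w(\Hc)<\infty$, Lemmas~\ref{lem:upper} and~\ref{lem:compare} show that the loss class has finite VC dimension for every adversary. Proposition~\ref{prop:pac}(a) then gives (ii). Clearly (ii) implies (iii), and (iii) implies (iv). It remains to prove the last assertion, which shows that (iv) implies (i).

Apply Lemma~\ref{lem:embed} with some $k\le M(\Hc)$. For a distribution $Q$ on $[k]\times\Y$, write $L_Q(\sigma)=Q\{(i,y):\sigma_i\ne y\}$. Let $\D_Q$ be the equal mixture of three components: the example $(x_+,+1)$, the example $(x_-,-1)$, and the example $(x_{i,y},y)$ with $(i,y)\sim Q$. By parts (a) and (b) of the lemma,
\begin{equation}\label{eq:risk}
R^\rho_{\G^*,\mu^*}(f;\D_Q)=\tfrac13L_Q(\sigma(f))\ \text{ if $f$ is anchored at $(a,b)$},\qquad
R^\rho_{\G^*,\mu^*}(f;\D_Q)\ge\tfrac13\ \text{ otherwise}.
\end{equation}
A sample from $Q^n$ can be turned into a sample $S\sim\D_Q^n$ without knowing $Q$, by choosing one of the three components independently for each example.

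Now suppose $w(\Hc)=\infty$. By Lemma~\ref{lem:compare}, $k$ may be as large as we like. Draw $\sigma^*\in\Y^k$ uniformly, let $Q$ be uniform on $\{(i,\sigma^*_i):i\in[k]\}$, and generate $S$ as above. Condition on the sample from $Q^n$, on $S$, and on the randomness of $\A$. At least $k-n$ coordinates of $\sigma^*$ remain independent fair signs. For $k$ large enough in terms of $n$, the law of large numbers gives
\begin{equation}\label{eq:nfl}
\mathbb{P}\big[L_Q(\sigma(\A(S)))>3/8\big]\ge9/10.
\end{equation}
By averaging, \eqref{eq:nfl} holds for some fixed $\sigma^*$. On this event, \eqref{eq:risk} shows that the risk of $\A(S)$ exceeds $1/8$. By part (c) of Lemma~\ref{lem:embed}, some $h\in\Hc$ has risk zero.
\end{proof}

For familiar geometric classes, the adversary does not need to move points far.

\begin{corollary}\label{cor:natural}
Fix a norm on $\R^q$ and $\gamma>0$. There is one adversary, with $\|g(x)-x\|\le\gamma$ for all $g\in\G$ and $x\in\R^q$, against which none of the following classes is $\rho$-learnable for any $\rho\in(0,1)$: axis-parallel boxes, Euclidean balls, and, if $q\ge2$, homogeneous halfspaces.
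\end{corollary}

\begin{proof}
Tile $\R^q$ by half-open cubes of diameter at most $\gamma$, one of which, $Z$, is centered at the origin. Use the list adversary of each cube inside that cube. For $x\in Z$, the loss of $f$ depends only on its restriction to $Z$. By Theorem~\ref{thm:main} for the space $Z$, it suffices to find an infinite anchored antichain among the restrictions of each class to $Z$. For boxes and balls, take the sufficiently small translates of one small box or ball centered at the origin. For halfspaces, take $\{x:x_1+sx_2\ge0\}$ for $s\in\R$. These are pairwise incomparable on $Z$, and they are anchored at two opposite points of the first coordinate axis.
\end{proof}

The noise in Corollary~\ref{cor:natural} depends on $x$, whereas \citet{raman2022} use additive noise that is uniform on a ball. Such dependence is unavoidable for halfspaces. Under additive noise, $\mu_x(h)$ is a monotone function of $\langle\theta,x\rangle$ when $h$ is a halfspace with normal $\theta$, so the loss class has finite VC dimension.

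\section{Sample Complexity Under the Hardest Adversary}\label{sec:rate}

The same lemmas determine how many examples a learnable class needs.

\begin{theorem}[Optimal Sample Complexity]\label{thm:rate}
There are absolute constants $c,C>0$ such that the following holds. Let $\Hc$ have anchored width $2\le w<\infty$, VC dimension $d$ and mixture dimension $M$. For all $\rho\in(0,1)$ and $\epsilon,\delta\in(0,1/200)$,
$$c\,\frac{M+\log\frac1\delta}{\epsilon^2}\ \le\ \sup_{(\G,\mu)}n(\epsilon,\delta,\rho;\Hc,\G,\mu)\ \le\ C\,\frac{M+\log\frac1{\rho(1-\rho)}+\log\frac1\delta}{\epsilon^2}.$$
The lower bound holds for the list adversary, and ERM attains the upper bound. Furthermore,
$$c\Big(d+\frac{\log w}{d}\Big)\le M\le C\log w.$$
\end{theorem}

\begin{proof}
The upper bound on the sample complexity follows from Lemma~\ref{lem:upper} and Proposition~\ref{prop:pac}(a).

For the lower bound, use the distributions $\D_Q$ from the proof of Theorem~\ref{thm:main}, with $k=M\ge1$ and $Q$ arbitrary. By \eqref{eq:risk} and Lemma~\ref{lem:embed}(c), the optimal risk in $\Hc$ is at most $\frac13\min_\sigma L_Q(\sigma)\le\frac16$. A classifier $f$ with excess risk at most $\epsilon<1/6$ must therefore be anchored at $(a,b)$ and satisfy $L_Q(\sigma(f))\le\min_\sigma L_Q(\sigma)+3\epsilon$. Thus an $(\epsilon,\delta)$-learner against the list adversary yields an agnostic $(3\epsilon,\delta)$-learner for all maps $[M]\to\Y$, with the same sample size. Now apply Proposition~\ref{prop:pac}(b).

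The last display follows from Lemma~\ref{lem:compare}, since $3M\ge M+2\ge\max\{d,\frac{\log w}{1600d}\}$.
\end{proof}

For fixed $\rho$ and bounded VC dimension, the sample complexity against the hardest adversary is thus
$$\Theta\Big(\frac{\log w(\Hc)+\log(1/\delta)}{\epsilon^2}\Big).$$
For example, the intervals with endpoints in $[N]$ have VC dimension at most two and anchored width $\Theta(N)$. They need $\Theta((\log N+\log(1/\delta))/\epsilon^2)$ examples, so the union bound over the class is already optimal. Under the worst-case robust loss, $O(\log(1/\delta)/\epsilon^2)$ examples suffice for the same class against every adversary \citep{hanneke2026}. When the VC dimension is unrestricted, Theorem~\ref{thm:rate} places $M$ between constant multiples of $\sqrt{\log w}$ and $\log w$.

\section{Learnability Under Monotone Losses}\label{sec:monotone}

We now locate the boundary between the threshold loss and the Lipschitz losses of \citet{raman2022}. Let $\psi:[0,1]\to[0,1]$ be nondecreasing and continuous at $0$ and $1$, with $\psi(0)=0$ and $\psi(1)=1$. Define learnability under the loss $\psi(\err(f;x,y))$ as in Definition~\ref{def:learn}. This family contains the average-case loss $\psi(p)=p$, the ramp losses, and the thresholds at all $\rho\in(0,1)$.

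\begin{theorem}[Dichotomy for Monotone Losses]\label{thm:monotone}
A class $\Hc$ is learnable under $\psi$ against every adversary if and only if
\begin{enumerate}
\itemsep0em
\item[(a)] $\VC(\Hc)<\infty$, when $\psi$ is continuous;
\item[(b)] $w(\Hc)<\infty$, when $\psi$ is discontinuous.
\end{enumerate}
When the condition holds, any proper rule that minimizes the empirical loss to within $1/n$ is a learner.
\end{theorem}

Part (a) is a short consequence of the Lipschitz result of \citet{raman2022}. Part (b) shows that one jump, however small, restricts learnability as severely as the threshold loss does. The proof is in Appendix~\ref{app:monotone}.

\section{Conclusion}

At every level $\rho\in(0,1)$, finite anchored width is necessary and sufficient for probabilistically robust learning against all adversaries. The condition is the same for proper and improper rules, and for fixed $\rho$ ERM attains the optimal worst-case rate. We do not know whether $M(\Hc)=\Theta(\log w(\Hc))$ holds with constants independent of the VC dimension. It would also be interesting to characterize the classes that are learnable under all additive noise distributions.

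\newpage
\appendix

\section{Proofs for Section \ref{sec:main}}\label{app:free}

This appendix proves Theorem~\ref{thm:free}. By keeping one point from each cell of the Venn diagram of the antichain, we may assume that the ground set is finite. For a family $B$, let $\DIS(B)$ be the set of points that lie in some but not all members of $B$.

A \emph{$k$-star} consists of disjoint nonempty families $B_1,\dots,B_k$, called \emph{blocks}, and points $p_1,\dots,p_k$, called \emph{markers}. Writing $U=\bigcup_iB_i$ for its \emph{union}, we require one of the following:
\begin{itemize}
\itemsep0em
\item for all $h\in U$ and $i\in[k]$, we have $p_i\in h$ if and only if $h\in B_i$; or
\item for all $h\in U$ and $i\in[k]$, we have $p_i\notin h$ if and only if $h\in B_i$.
\end{itemize}
The \emph{thickness} of a star is the size of its smallest block. A star remains a star if we discard some blocks with their markers, or replace blocks by nonempty subfamilies. Stars have the following property.
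\begin{quote}
$(*)$ For any reals $c_1,\dots,c_k$, there are a nonnegative measure $\nu$ on the markers and a real $t$ such that $\nu(h)=t+c_i$ for all $i$ and all $h\in B_i$.
\end{quote}
Indeed, give $p_i$ mass $c_i-\min_jc_j$ in the first case, and mass $\max_jc_j-c_i$ in the second.

We will nest stars inside one another to form a tree, and apply $(*)$ at every node. The difficulty is that markers used in one branch may disturb the values already set in another. We therefore choose stars on whose union most points are constant. The trade-off between the number of blocks and their size is borrowed from the blockade method of \citet{nguyen2023}. The use of packing bounds and duality to make every point cross few parts is in the spirit of \citet{chazelle1989}.

\subsection{Finding Thick Stars}

Let $\F$ be a family of $N\ge1$ sets, and let $K\ge1$ be an integer. Call $h\in\F$ \emph{$K$-typical in $\F$} if, at every point, more than $N/(16K)$ members of $\F$ agree with $h$.

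\begin{lemma}\label{lem:typical}
Either more than $3N/4$ members of $\F$ are $K$-typical, or $\F$ contains a $k$-star of thickness at least $N/(16k^2)$ for some $k>K$.
\end{lemma}

\begin{proof}
Suppose at least $N/4$ members are not $K$-typical. Call a point \emph{rare} if it lies in at most $N/(16K)$ members. After complementing all sets if necessary, at least $N/8$ members contain a rare point.

Let $g(j)$ be the largest fraction of $\F$ that meets a set of at most $j$ rare points, and let $\Phi(j)=g(j)+\frac1{16j}$ for $j\ge K$. Then $\Phi(K)\le\frac1{16}+\frac1{16}=\frac18$. For large $j$, the function $g$ is constant and at least $1/8$, so $\Phi$ is decreasing and exceeds $1/8$. Hence $\Phi$ attains its maximum at some $k>K$, and
$$g(k)-g(k-1)\ge\frac1{16(k-1)}-\frac1{16k}\ge\frac1{16k^2}.$$
A set $P$ attaining $g(k)$ therefore has exactly $k$ points. For each $p\in P$, at most $g(k-1)N$ members meet $P\setminus\{p\}$, so at least $N/(16k^2)$ members $h$ satisfy $h\cap P=\{p\}$. These families are the blocks of the required star.
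\end{proof}

The next lemma is the only place where incomparability is used directly.

\begin{lemma}\label{lem:star}
Every antichain $\F$ of $N\ge2$ sets contains a $k$-star of thickness at least $N/(768k^2)$ for some $k\ge2$.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem:typical}, every subfamily of size at least $N/48$ has a member that is $1$-typical in it. Given two disjoint subfamilies $A,B$ of at least this size, choose such members $h\in A$ and $h'\in B$. Since $\F$ is an antichain, there is a point $p\in h\setminus h'$. More than $|A|/16$ members of $A$ contain $p$, and more than $|B|/16$ members of $B$ omit $p$.

Apply this to a partition of $\F$ into two parts of size at least $N/3$. We get a point $p$ and families $A',B'$ of size at least $N/48$, such that $p$ lies in every member of $A'$ and in no member of $B'$. Apply it again to the pair $(B',A')$. We get a point $p'$ and families $B''\subseteq B'$ and $A''\subseteq A'$ of size at least $N/768$, such that $p'$ lies in every member of $B''$ and in no member of $A''$. Then $A'',B''$ with markers $p,p'$ form a $2$-star of thickness at least $N/768$, a contradiction.
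\end{proof}

\subsection{Stars with Small Disagreement}

For a probability measure $\pi$ on the ground set, define the distance between $h$ and $h'$ to be $\pi(h\triangle h')$. The packing bound of \citet{haussler1995} states that, for $0<\xi\le1$, a family of VC dimension at most $d$ with pairwise distances exceeding $\xi$ has at most $e(d+1)(2e/\xi)^d$ members. Take a maximal $(\xi/2)$-separated subfamily and use $e(d+1)\le(2e)^d$. This gives:
\begin{quote}
(H) A family of VC dimension at most $d$, where $d\ge1$, can be partitioned into at most $(64/\xi)^d$ parts of diameter at most $\xi$.
\end{quote}

\begin{lemma}\label{lem:random}
Let $K\ge2$ be an integer, and let $\F$ be an antichain of $N\ge K^{400d}$ sets with VC dimension at most $d$. There is a random star in $\F$, with a random number $k\ge2$ of blocks and union $U$, whose thickness is always at least $N(Kk)^{-400d}$ and which satisfies
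$$\E\big[k^2\,\one\{x\in\DIS(U)\}\big]\le K^{-3}\qquad\text{for every point }x.$$
\end{lemma}

\begin{proof}
There are finitely many points and finitely many stars. By the minimax theorem, it suffices to fix a probability measure $\pi$ and find one $k$-star with
\begin{equation}\label{eq:goal}
k\ge2,\qquad\text{thickness at least }N(Kk)^{-400d},\qquad\pi(\DIS(U))\le K^{-3}k^{-2}.
\end{equation}

Call a $t$-star in $\F$ \emph{tight} if $t\ge K^6$, its thickness is at least $Nt^{-110d}$, and its union has diameter at most $t^{-7}$. If a tight star exists, let $s$ be the largest number of blocks of a tight star, and let $B_1,\dots,B_s$ be the blocks of one such star. Otherwise, let $s=K^6$ and consider the single family $B_1=\F$. In both cases $s\ge64$, each $B_i$ has size at least $Ns^{-110d}$, and there is no tight $t$-star with $t>s$.

\medskip\noindent
\emph{Step 1. Every $k$-star in $\F$ of thickness at least $Ns^{-128d}/k^2$ has $k<s^{18d}$. If in addition its union has diameter at most $s^{-14}$, then $k<s^2$.}

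Suppose $k\ge s^{18d}$, and put $t=\lfloor k^{1/(9d)}\rfloor$. Then $t\ge s^2$ and $t^{9d}\le k\le t^{18d}$. By (H), partition $\F$ into at most $(64t^7)^d\le t^{8d}$ parts of diameter at most $t^{-7}$. Assign each block to a part that contains at least a $t^{-8d}$ fraction of it. Some part receives at least $kt^{-8d}\ge t$ blocks. Intersecting $t$ of these blocks with that part gives a $t$-star of thickness at least
$$Ns^{-128d}\,k^{-2}\,t^{-8d}\ge Nt^{-64d-36d-8d}\ge Nt^{-110d}.$$
This star is tight and $t>s$, a contradiction.

Now suppose $s^2\le k<s^{18d}$ and the union has diameter at most $s^{-14}$. Keep $t=s^2$ blocks. The resulting star has thickness at least $Ns^{-164d}\ge Nt^{-110d}$, and its union has diameter at most $t^{-7}$. It is tight, again a contradiction.

\medskip\noindent
\emph{Step 2. Each $B_i$ has a subfamily $B_i'$ with $|B_i'|\ge|B_i|s^{-16d}$ and $\pi(\DIS(B_i'))\le s^{-7}$.}

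By (H), there is $C\subseteq B_i$ of diameter at most $s^{-14}$ with $|C|\ge|B_i|s^{-15d}\ge Ns^{-125d}$. Apply Lemma~\ref{lem:typical} to $C$ with parameter $s^2$. Its second outcome would be a $k$-star inside $C$ with $k>s^2$ and thickness at least $|C|/(16k^2)\ge Ns^{-128d}/k^2$. Step 1 excludes this. So the family $B_i'$ of members that are $s^2$-typical in $C$ has size at least $\frac34|C|\ge|B_i|s^{-16d}$.

Let $\theta=1/(16s^2)$. If $x\in\DIS(B_i')$, then more than a $\theta$ fraction of $C$ contains $x$, and more than a $\theta$ fraction omits $x$. Two independent uniform members of $C$ thus differ at $x$ with probability at least $2\theta(1-\theta)\ge\theta$. Their expected distance is at most $s^{-14}$. Hence $\pi(\DIS(B_i'))\le s^{-14}/\theta=16s^{-12}\le s^{-7}$.

\medskip\noindent
\emph{Step 3. A star satisfying \eqref{eq:goal} exists.}

Suppose first that there is a tight star. Then $B_1',\dots,B_s'$ form an $s$-star of thickness at least $Ns^{-126d}$. Let $U$ be its union, and choose $h_i\in B_i'$ for each $i$. Every point of $\DIS(U)$ lies in some $\DIS(B_i')$ or in some $h_i\triangle h_1$. Therefore
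$$\pi(\DIS(U))\le2s\cdot s^{-7}\le s^{-5}\le K^{-3}s^{-2}.$$

Suppose next that there is no tight star. Then $s=K^6$ and $|B_1'|\ge Ns^{-16d}\ge2$. Lemma~\ref{lem:star} gives a $k$-star inside $B_1'$, with $k\ge2$, of thickness at least $Ns^{-16d}/(768k^2)\ge Ns^{-18d}/k^2$. By Step 1, $k<s^{18d}$. Keep two of its blocks. The resulting $2$-star has thickness at least $Ns^{-54d}=NK^{-324d}$. Its union $U$ is contained in $B_1'$, so $\pi(\DIS(U))\le s^{-7}\le K^{-3}/4$.
\end{proof}

\subsection{Nesting the Stars}

A \emph{star tree} in $\F$ is a finite rooted tree whose leaves are distinct members of $\F$, with the data listed below. We write $L(v)$ for the set of leaves in the subtree of $v$.
\begin{itemize}
\itemsep0em
\item Each internal node $v$ has $k_v\ge1$ children and one marker for each child. The leaf sets of the children, with these markers, form a $k_v$-star.
\item Each internal node has a \emph{time} $\tau(v)\ge2$. Times increase strictly along paths from the root.
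\item The leaves have positive \emph{weights} that sum to one.
\end{itemize}
The tree is \emph{clean} if no marker of $v$ lies in $\DIS(L(u))$ whenever $u,v$ are distinct internal nodes, neither is an ancestor of the other, and $\tau(v)\le\tau(u)$.

\begin{lemma}\label{lem:clean}
The leaves of a clean star tree form a free family.
\end{lemma}

\begin{proof}
A single leaf is free. Otherwise, list the internal nodes as $v_1,\dots,v_m$ in order of nondecreasing time, so that ancestors precede descendants. If $l>j$, then each marker of $v_j$ is constant on $L(v_l)$. Indeed, either $v_l$ descends from $v_j$, and then $L(v_l)$ lies in one block of the star at $v_j$, or cleanliness applies.

Fix a function $\varphi$ on the leaves and start with $\nu=0$. We process $v_m,\dots,v_1$ in turn, maintaining that $h\mapsto\nu(h)-\varphi(h)$ is constant on the leaf set of each processed node. When we reach $v_j$, each of its children is a leaf or has been processed. So $\nu(h)-\varphi(h)$ is constant on each block of the star at $v_j$. By $(*)$, we can add nonnegative mass to the markers of $v_j$ so that these constants become equal. On each $L(v_l)$ with $l>j$, this changes $\nu(h)$ by a constant, so the invariant is preserved. Once the root is processed, $\nu(h)-\varphi(h)$ is constant on all leaves.
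\end{proof}

For a point $x$ and a real $r>0$, call a leaf \emph{$(x,r)$-exposed} if it lies below an internal node $u$ with $\tau(u)\ge r$ and $x\in\DIS(L(u))$. Let $W(x,r)$ be the total weight of these leaves. They are the leaves we will delete if another branch uses $x$ as a marker at time $r$.

\begin{lemma}\label{lem:tree}
Let $K\ge2$ be an integer, and let $\F$ be an antichain of $N\ge1$ sets with VC dimension at most $d$. There is a random clean star tree in $\F$, taking finitely many values, such that:
\begin{enumerate}
\itemsep0em
\item[(a)] every leaf always has weight at most $K^{1/4}N^{-1/(1600d)}$;
\item[(b)] always $\sum_vk_v\,\tau(v)^{-2}\le1$, where the sum is over internal nodes;
\item[(c)] $\E[W(x,r)]\le K^{-3}r^{-2}$ for every point $x$ and every $r>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $N$, for all $K$ simultaneously. If $N<K^{400d}$, a single leaf of weight one has all three properties. So assume $N\ge K^{400d}$.

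\medskip\noindent
\emph{Construction.} Draw a star from Lemma~\ref{lem:random}, with blocks $B_1,\dots,B_k$ and union $U$. Each block is smaller than $\F$, since $k\ge2$. Given the star, draw independent trees $T_i$ in $B_i$ from the induction hypothesis, with $k$ in the role of $K$. Let $W_i$ be the exposed weight function of $T_i$.

Call a leaf of $T_i$ \emph{bad} if it is $(p,\tau(v))$-exposed in $T_i$ for some marker $p$ of some internal node $v$ of a tree $T_j$ with $j\ne i$. By independence and properties (b) and (c) of the subtrees, the expected weight of the bad leaves of $T_i$, given the star, is at most
$$\sum_{j\ne i}\E\Big[\sum_{v\in T_j}k_v\,k^{-3}\tau(v)^{-2}\Big]\le\frac{k-1}{k^3}\le\frac18.$$
By Markov's inequality, with probability at least $1/2$ the bad leaves of all $k$ trees have total weight at most $k/4$. Condition the subtrees on this event. We do so separately for each outcome of the star, so the law of the star is unchanged.

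Attach the trees $T_i$ to a new root, which gets time $k$ and the markers of the star. Multiply all other times by $k$, which makes them at least $2k$. Delete the bad leaves and every node left without leaves, together with the markers associated with deleted children. Finally, rescale the remaining weights to sum to one. Their total was at least $3k/4$, so each is multiplied by at most $4/(3k)$. The result is a star tree.

\medskip\noindent
\emph{Cleanliness.} For two nodes in the same $T_i$, the condition is inherited, since leaf sets only shrink. Let $u\in T_i$ and $v\in T_j$ be surviving internal nodes with $i\ne j$ and $\tau(v)\le\tau(u)$. If a marker of $v$ lay in $\DIS(L(u))$, then every original leaf below $u$ would be bad, and $u$ would have been deleted.

\medskip\noindent
\emph{Property (a).} Since $|B_i|\ge N(Kk)^{-400d}$, every weight is at most
$$\frac4{3k}\,k^{1/4}\,|B_i|^{-1/(1600d)}\le\frac{4}{3\sqrt k}\,K^{1/4}N^{-1/(1600d)}\le K^{1/4}N^{-1/(1600d)}.$$

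\medskip\noindent
\emph{Property (b).} The root contributes at most $k\cdot k^{-2}$, and each of the $k$ subtrees contributes at most $k^{-2}$. The total is at most $2/k\le1$.

\medskip\noindent
\emph{Property (c).} Fix the star. If $x\notin\DIS(U)$, then $W(x,r)=0$. If $r\le k$, then $W(x,r)\le1\le k^2/r^2$. If $r>k$, then the root exposes no leaf, and so
$$W(x,r)\le\frac4{3k}\sum_{i=1}^kW_i(x,r/k).$$
Our conditioning multiplies the expectation of a nonnegative variable by at most two. In this last case the expectation of $W(x,r)$ given the star is therefore at most $2\cdot\frac43\cdot k^{-3}(k/r)^2\le k^2/r^2$. Averaging over the star and using Lemma~\ref{lem:random},
$$\E[W(x,r)]\le r^{-2}\,\E\big[k^2\,\one\{x\in\DIS(U)\}\big]\le K^{-3}r^{-2}.$$
This completes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}

\begin{proof}
Apply Lemma~\ref{lem:tree} with $K=2$ and take any outcome. The weights sum to one, so by (a) the tree has at least $2^{-1/4}N^{1/(1600d)}$ leaves. By Lemma~\ref{lem:clean}, they form a free family.
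\end{proof}

\section{Proofs for Section \ref{sec:monotone}}\label{app:monotone}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
For sufficiency, it is enough to prove distribution-free uniform convergence of the loss over $\Hc$, since this implies learning by approximate ERM. This property is preserved under finite linear combinations and uniform limits of the function $\psi$.

(a) \citet[Section 4]{raman2022} prove uniform convergence for every VC class, every adversary, and every loss that is a Lipschitz function of the margin $y\,\E_{g\sim\mu}[h(g(x))]=1-2\err(h;x,y)$. A continuous $\psi$ is a uniform limit of Lipschitz functions, which gives sufficiency. For necessity, let $\G$ contain only the identity map. The loss is then the ordinary $0$-$1$ loss, which requires finite VC dimension.

(b) Suppose $w(\Hc)<\infty$. For an integer $m\ge2$, the function
$$\psi_m(p)=\frac1m\sum_{j=1}^{m-1}\one\{\psi(p)>j/m\}$$
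is within $1/m$ of $\psi$ everywhere. Each set $\{p:\psi(p)>j/m\}$ has the form $(\rho_j,1]$ or $[\rho_j,1]$. Continuity at the endpoints gives $0<\rho_j<1$. By Lemmas~\ref{lem:upper} and~\ref{lem:compare}, each summand defines a loss class of finite VC dimension. Uniform convergence therefore holds for every $\psi_m$, and hence for $\psi$.

Now suppose $w(\Hc)=\infty$. Let $\rho\in(0,1)$ be a point of discontinuity of $\psi$, with left limit $\ell$ and right limit $\ell+J$, where $J>0$. Choose $0<\eta<\min\{\rho,1-\rho\}$ such that $\psi\ge\ell-J/8$ on $(\rho-\eta,\rho)$. Given a rule $\A$ and a sample size $n$, run the proof of Theorem~\ref{thm:main} with this $\eta$. It yields $\sigma^*$ and $Q$ for which \eqref{eq:nfl} holds. We compare risks under $\D_Q$ and the list adversary, using Lemma~\ref{lem:embed}.
\begin{itemize}
\itemsep0em
\item Some $h\in\Hc$ is anchored at $(a,b)$ and has $\sigma(h)=\sigma^*$. Its risk is at most $\ell/3$.
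\item A classifier that is not anchored at $(a,b)$ has risk at least $1/3\ge(\ell+J)/3$.
\item An anchored classifier $f$ has loss at least $\ell-J/8+J\cdot\one\{\sigma_i(f)\ne y\}$ on $(x_{i,y},y)$. If $L_Q(\sigma(f))>3/8$, its risk is at least $(\ell+J/4)/3$.
\end{itemize}
By \eqref{eq:nfl}, the excess risk of $\A(S)$ is at least $J/12$ with probability at least $9/10$. Since $\A$ and $n$ were arbitrary, $\Hc$ is not learnable.
\end{proof}

\end{document}
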